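\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathrm E}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Local Pinsker inequalities for the Katti--Panjer information:\\
the worst-case constant and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Katti--Panjer information extends the discrete Fisher information from Poisson to compound Poisson targets. We study the best constant with which its square root bounds the total variation distance. At intensity $\lambda$, the supremum of this constant over cluster-size laws $Q$ with finite mean is exactly $e^{\lambda/2}$. For fixed $Q$ with finite support and $Q(1)>0$, its exponential growth rate is the energy barrier of an explicit polynomial on the unit disc. For clusters of sizes $1$ and $2$, the constant is of order $\lambda^{-1/2}$ if $Q(2)/Q(1)<(11+5\sqrt5)/8$, and it grows exponentially above this threshold.
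\end{abstract}

\section{Foreword and notations}

Ley and Swan \cite{LS12} (see also \cite{LS13}) deduce from a Stein characterization the local Pinsker inequality
\begin{equation}\label{eq:LS}
\|Po(\lambda)-q\|_{TV}\le\Big(1\wedge\sqrt{\tfrac{2}{e\lambda}}\Big)\sqrt{\mathcal K_2},
\qquad
\mathcal K_2=\E_q\Big[\Big(\frac{\lambda q(X-1)}{q(X)}-X\Big)^2\Big].
\end{equation}
The functional $\mathcal K_2$ goes back to \cite{JM87}. They recognize it as the Poisson case of the Katti--Panjer information of Barbour, Johnson, Kontoyiannis and Madiman \cite{BJKM10}, and they close by proposing compound Poisson laws as further targets. Our aim is to find out how much of \eqref{eq:LS} survives for these targets.

A probability mass function on $\N=\{0,1,\dots\}$ will be called a density. Let $\lambda>0$, and let $Q$ be a density with $Q(0)=0$ and finite mean. Let $p=CP(\lambda,Q)$ be the law of the sum of a $Po(\lambda)$ number of independent cluster sizes with law $Q$. Put $\mu(j)=\lambda jQ(j)$, so that $m=\sum_j\mu(j)$ is the mean of $p$. The \emph{Katti--Panjer information} of a density $q$ is
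\[
\J(p,q)=\sum_{x\in\N}\frac{s_q(x)^2}{q(x)},
\qquad
s_q(x)=\sum_{j\ge1}\mu(j)q(x-j)-xq(x).
\]
The Katti--Panjer recursion says that $s_p=0$. Let $\kappa(\lambda,Q)$ be the smallest constant such that
\begin{equation}\label{eq:kappa}
\|p-q\|_{TV}\le\kappa(\lambda,Q)\sqrt{\J(p,q)}
\end{equation}
for all densities $q$. Let $\kappa_0(\lambda,Q)\le\kappa(\lambda,Q)$ be the smallest constant when $q$ is required to have full support and mean $m$, as in the applications of \cite{BJKM10}.

The earlier estimates known to us all bound $\kappa$ by the Stein factor, that is, by the supremum norm of the solutions of the Stein equation \cite[Proposition 5.1]{BJKM10}. By Barbour, Chen and Loh \cite{BCL92} this gives
\begin{equation}\label{eq:old}
\kappa(\lambda,Q)\le e^{\lambda}\min\{1,1/(\lambda Q(1))\}.
\end{equation}
It gives the order $\lambda^{-1/2}$ of \eqref{eq:LS} if $jQ(j)$ is nonincreasing and $Q(1)>2Q(2)$ \cite{BCL92}, or if $2\sum j(j-1)Q(j)<\sum jQ(j)$ \cite{BX99}. Stein factors can grow exponentially (see \cite{BU98,D17}), but this does not bound $\kappa$ from below. We prove the following.
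\begin{enumerate}[(i)]
\item For every $\lambda>0$, $\sup_Q\kappa(\lambda,Q)=e^{\lambda/2}$ (Theorem \ref{th:worst}).
\item If $Q$ has finite support and $Q(1)>0$, then $\lambda^{-1}\log\kappa$ and $\lambda^{-1}\log\kappa_0$ converge to an explicit barrier height $\Gamma(Q)$. Under a strict form of the condition $\Gamma(Q)=0$, both constants are of order $\lambda^{-1/2}$ (Theorem \ref{th:rate}).
\item For clusters of sizes $1$ and $2$, the transition takes place at $Q(2)/Q(1)=(11+5\sqrt5)/8\approx2.77$ (Proposition \ref{pr:hermite}). The Stein factor is exponentially large as soon as this ratio exceeds $1/2$.
\end{enumerate}

We use the normalization $\|p-q\|_{TV}=\frac12\|p-q\|_1$. Sequences vanish on the negative integers, and in the definition of $\J$ we read $0/0=0$ and $a/0=\infty$ for $a>0$. For a sequence $a$ we write $a(A)=\sum_{x\in A}a(x)$ and $\hat a(w)=\sum_xa(x)w^x$. The \emph{closed} unit disc is $\D$. Finally $P=\hat p=\exp(\lambda(\hat Q-1))$, so that $wP'(w)=\hat\mu(w)P(w)$.

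\section{First result: the worst case}\label{sec:worst}

We first recall the Stein operator of \cite{BCL92},
\[
\T g(x)=\sum_{j\ge1}\mu(j)g(x+j)-xg(x).
\]
If $\J(p,q)<\infty$, then $\|s_q\|_1\le\sqrt{\J(p,q)}$, so $q$ has finite mean. For bounded $g$ we then have
\begin{equation}\label{eq:stein}
\E_q[\T g]=\sum_{x\ge1}s_q(x)g(x),
\qquad
|\E_q[\T g]|\le\sqrt{\J(p,q)\,\E_q[g^2]}.
\end{equation}
In particular, $q$ has mean $m$ if and only if $\sum_xs_q(x)=0$.

For $x\ge1$ define a sequence $\tau_x$ and a number $V(x)$ by
\[
\hat\tau_x(z)=P(z)\int_0^z\frac{w^{x-1}}{P(w)}\,dw,
\qquad
V(x)=\int_0^1\frac{r^{x-1}}{P(r)}\,dr .
\]
Then $\tau_x(0)=0$, and differentiation gives
\begin{equation}\label{eq:tau}
y\tau_x(y)=\sum_{j\ge1}\mu(j)\tau_x(y-j)+\delta_x(y).
\end{equation}
Hence $\tau_x$ is nonnegative, vanishes below $x$, and has total mass $V(x)$. The sequence $\nu_x=V(x)p-\tau_x$ has total mass $0$ and satisfies
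\begin{equation}\label{eq:nu}
s_{\nu_x}=\delta_x,
\qquad
\hat\nu_x(z)=P(z)\int_z^1\frac{w^{x-1}}{P(w)}\,dw\quad(z\in\D).
\end{equation}
This contour integral is due to Barbour and Utev \cite{BU98}. Put $g_A(x)=\nu_x(A)$ for $x\ge1$ and $g_A(0)=0$. Integrating $(w^x/P)'=(x-\hat\mu(w))w^{x-1}/P$ from $z$ to $1$ gives $\sum_j\mu(j)\nu_{x+j}-x\nu_x=\delta_x-p$. Integrating it from $0$ to $1$ gives a recursion for $V$. Thus
\begin{equation}\label{eq:sol}
\T g_A=\mathbb I_A-p(A),
\qquad
\sum_{j\ge1}\mu(j)V(x+j)=xV(x)-1\quad(x\ge1).
\end{equation}
Note that $V$ is decreasing and that $|g_A(x)|\le V(x)\le e^\lambda$.

\begin{theorem}[Worst-case constant]\label{th:worst}
For every $\lambda>0$,
\[
\sup_Q\kappa(\lambda,Q)=e^{\lambda/2}
\qquad\text{and}\qquad
\sup_Q\kappa_0(\lambda,Q)\ge\sqrt{e^\lambda-1},
\]
where $Q$ ranges over the cluster-size laws with finite mean.
\end{theorem}

\begin{proof}
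\emph{Upper bound.} Suppose $\J=\J(p,q)<\infty$ and write $s=s_q$. Set $\alpha_\pm=\sum_{x\ge1}s(x)_\pm V(x)$, where $s(x)_\pm$ are the positive and negative parts. Choose $A$ with $q(A)-p(A)=d:=\|p-q\|_{TV}$. Then $p(A)\le1-d$, so $-V(x)\le g_A(x)\le(1-d)V(x)$. By \eqref{eq:stein} and \eqref{eq:sol} we get $d\le(1-d)\alpha_++\alpha_-$. Therefore
\begin{equation}\label{eq:d}
d^2(1+\alpha_+)^2\le(\alpha_++\alpha_-)^2\le\J\sum_{x\ge1}q(x)V(x)^2 .
\end{equation}
Since $1/P\le e^\lambda$ on $[0,1]$,
\[
V(x)^2=2\int_0^1\frac{r^{x-1}}{P(r)}\int_0^r\frac{t^{x-1}}{P(t)}\,dt\,dr\le\frac{2e^\lambda}{x}V(2x).
\]
So $V(1)^2\le2e^\lambda V(2)$, and $V(x)^2\le e^\lambda V(x+1)$ for $x\ge2$. By \eqref{eq:sol}, the function $g(x)=V(x+1)$ satisfies $\T g=g-1$. Hence $\E_q[V(X+1)]=1+\sum_{x\ge1}s(x)V(x+1)$, and
\[
e^{-\lambda}\sum_{x\ge1}q(x)V(x)^2\le q(1)V(2)-q(0)V(1)+1+\sum_{x\ge1}s(x)V(x+1).
\]
Now $q(1)+s(1)=\mu(1)q(0)$, and $\mu(1)V(2)\le V(1)$ by \eqref{eq:sol}. The right-hand side is therefore at most $1+\sum_{x\ge2}s(x)V(x+1)\le1+\alpha_+$. Inserting this in \eqref{eq:d} yields $d^2\le e^\lambda\J$.

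\emph{Lower bounds.} Fix $0<\eps<\min(\lambda,1/3)$. Put $\lambda'=\lambda-\eps$ and $p'=CP(\lambda',\delta_M)$, with $M\ge2$. For $a\ge0$ let $q'$ be the density on $1+M\N$ given by
\[
q'(1+kM)=\frac1{Z_M(a)}\prod_{i=1}^k\frac{\lambda'M}{1+iM+a},\qquad k\ge0.
\]
The normalizing constant $Z_M(a)$ is continuous in $a$, and tends to $e^{\lambda'}$ for each $a$ as $M\to\infty$. The supports of $p'$ and $q'$ are disjoint. Relative to the target $p'$ we have $s_{q'}(1)=-q'(1)$, and $s_{q'}(x)=aq'(x)$ for $x\ne1$. We use two values of $a$.
\begin{itemize}
\item For $a=0$, we have $\J(p',q')=q'(1)\to e^{-\lambda'}$.
\item The means of $p'$ and $q'$ agree when $a(Z_M(a)-1)=1$. For large $M$ the intermediate value theorem provides solutions $a_M\to1/(e^{\lambda'}-1)$. For these, $q'(1)=a_M/(1+a_M)$ and $\J(p',q')=q'(1)+a_M^2(1-q'(1))=a_M$.
\end{itemize}
To obtain full supports, let $\pi=Po(\eps)$, $p=p'*\pi$ and $q=(1-\eps)\,q'*\pi+\eps p$. Then $p$ is compound Poisson with intensity $\lambda$, the density $q$ has full support, and $\|p-q\|_{TV}\ge1-3\eps$. Equality of the means is preserved. From $\hat s_q=-wP\cdot(\hat q/P)'$ we find $s_q=(1-\eps)\,s_{q'}*\pi$. Since $(s_{q'}*\pi)^2\le(q'*\pi)\,((s_{q'}^2/q')*\pi)$ by the Cauchy--Schwarz inequality, $\J(p,q)\le\J(p',q')$. Let $M\to\infty$, and then $\eps\to0$.
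\end{proof}

\begin{remark}
Since $\lambda<e^{\lambda/2}$, the bound $e^{\lambda/2}$ is strictly smaller than \eqref{eq:old} for all $\lambda$ and $Q$. It can replace the Stein factor in the bound for independent sums in \cite[Theorem 1.4]{BJKM10}, whose proof uses that factor only through \eqref{eq:kappa}.
\end{remark}

\section{A second result: a fixed cluster-size law}\label{sec:rate}

From now on $Q$ is fixed, its support is contained in $\{1,\dots,M\}$, and $Q(1)>0$. The last condition says that $p$ has full support. We take $\lambda\ge1$. The letters $c,C$ denote positive constants which may depend on $Q$ and on auxiliary choices, but not on $\lambda$, on $q$, or on the points at which a bound is evaluated.

Define the energy
\[
\Phi(w)=\frac12\sum_{j=1}^MQ(j)\,|1-w^j|^2,\qquad w\in\C.
\]
It enters through the identity
\begin{equation}\label{eq:Phi}
|P(w)|^2=P(|w|^2)\,e^{-2\lambda\Phi(w)}.
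\end{equation}
For $|z|=1$ let $\Phi^*(z)=\inf_\gamma\max_\gamma\Phi$, where $\gamma$ ranges over the continuous paths in $\D$ from $z$ to $1$. The \emph{barrier} of $Q$ is
\[
\Gamma(Q)=\sup_{|z|=1}\big(\Phi^*(z)-\Phi(z)\big)\ge0 .
\]
Minimax quantities of this kind are familiar from simulated annealing \cite{HKS89}. We also need a strict form of the condition $\Gamma(Q)=0$.
\begin{itemize}
\item[(S)] Every $z$ with $|z|=1$ is joined to $1$ by a path in $\D$ along which $\Phi(w)\le\Phi(z)$, with strict inequality whenever $|w|<1$.
\end{itemize}

\begin{theorem}[Growth rate]\label{th:rate}
Let $Q$ have finite support, with $Q(1)>0$.
\begin{enumerate}[(1)]
\item As $\lambda\to\infty$, both $\lambda^{-1}\log\kappa(\lambda,Q)$ and $\lambda^{-1}\log\kappa_0(\lambda,Q)$ tend to $\Gamma(Q)$.
\item If {\rm(S)} holds, then $c\lambda^{-1/2}\le\kappa_0(\lambda,Q)\le\kappa(\lambda,Q)\le C\lambda^{-1/2}$ for all large $\lambda$.
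\end{enumerate}
\end{theorem}

We collect some estimates on $p$, then prove the upper bounds, and then the lower bounds.

\subsection*{Estimates on the target}

Let $\sigma^2=\sum_jj\mu(j)$ be the variance of $p$. We have $\lambda\le m\le M\lambda$ and $\lambda\le\sigma^2\le M^2\lambda$. For $r>0$, the tilted density $p_r(y)=p(y)r^y/P(r)$ is compound Poisson with mean $\hat\mu(r)$. For $x>0$ let $r(x)$ be the solution of $\hat\mu(r)=x$. Then
\begin{equation}\label{eq:tilt}
P(r)\ge r^m,\qquad |r(x)-1|\le|x-m|/m .
\end{equation}
The first inequality is Jensen's. The second holds because $\hat\mu(r)/r$ is nondecreasing.

\begin{lemma}\label{le:local}
For every integer $x\ge1$ and $r=r(x)$, we have $c/\sqrt x\le p_r(x)\le\max_yp_r(y)\le C/\sqrt x$.
\end{lemma}

\begin{proof}
This is the usual local limit argument. From $x\le M\max(\lambda r,(\lambda r)^M)$ we get $\lambda r\ge x^{1/M}/M$. The variance $v$ of $p_r$ lies in $[x,Mx]$, and its characteristic function is $\psi(t)=\exp\sum_j\lambda Q(j)r^j(e^{ijt}-1)$. For $|t|\le\pi/M$ we have $|\psi(t)|\le e^{-2vt^2/\pi^2}$. For $\pi/M\le|t|\le\pi$, the term $j=1$ gives $|\psi(t)|\le\exp(-cx^{1/M})$. Fourier inversion now proves the upper bound.

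Moreover $e^{-ixt}\psi(t)=\exp(-vt^2/2+O(v|t|^3))$. Dominated convergence then gives $\sqrt{2\pi v}\,p_r(x)\to1$ as $x\to\infty$, uniformly in $\lambda\ge1$. For bounded $x$, use $p_r(x)\ge e^{-x}(\lambda rQ(1))^x/x!$ and $\lambda r\ge1/M$.
\end{proof}

Comparing \eqref{eq:tau} with $s_p=0$, we obtain by induction on $y$
\begin{equation}\label{eq:dom}
0\le\tau_x(y)\le\frac{p(y)}{xp(x)} .
\end{equation}
Put $x_*=\lfloor m\rfloor+1$. By \eqref{eq:tilt}, $r=r(x_*)$ lies in $[1,2]$ and $p(x_*)\ge r^{m-x_*}p_r(x_*)\ge p_r(x_*)/2$. Also $\|\nu_x\|_1\le2V(x)$. For $x>m$ we have $V(x)\le V(x_*)\le1/(x_*p(x_*))$ by \eqref{eq:dom}, and $V(x)\le1/(x-m)$ by \eqref{eq:tilt}. Therefore
\begin{equation}\label{eq:right}
p(x_*)\ge\frac c{\sqrt\lambda},
\qquad
\|\nu_x\|_1\le\min\Big(\frac C{\sqrt\lambda},\frac2{x-m}\Big)\quad(x>m).
\end{equation}
The next lemma is a version of an estimate of Barbour and Utev \cite{BU99}. We include a proof, based on Doeblin's contraction argument.

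\begin{lemma}\label{le:bulk}
There is $r_1\in(0,1)$, depending only on $Q$, such that $\|\nu_x\|_1\le C/\sqrt\lambda$ for all integers $x\ge\hat\mu(r_1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:right} we may assume $x\le m$. Let $u(y)=xp(x)\tau_x(y)/p(y)\in[0,1]$. For $y>x$,
\[
u(y)=\sum_{j}k(y,j)\,u(y-j),\qquad k(y,j)=\frac{\mu(j)p(y-j)}{yp(y)},\qquad\sum_jk(y,j)=1 .
\]
For $1\le y\le m$ and $r=r(y)\le1$ we have $y\le M\lambda r$. Lemma \ref{le:local} then gives
\[
k(y+1,1)=\frac{\lambda rQ(1)}{y+1}\,\frac{p_r(y)}{p_r(y+1)}\ge\eta
\]
for some $\eta\in(0,1)$ depending only on $Q$. Set $r_1=(1-\eta^M)^{1/M}$.

Let $I_n$ be the smallest closed interval containing all $u(y)$ with $y\ge x+nM$. Suppose $x+(n+2)M\le m$, and put $y_0=x+(n+1)M$. Induction on $i$ shows that, for $0\le i<M$,
\[
u(y_0+i)\in\eta^iu(y_0)+(1-\eta^i)I_n\subset\eta^Mu(y_0)+(1-\eta^M)I_n .
\]
All later values of $u$ are convex combinations of these $M$ values. Hence $|I_{n+1}|\le r_1^M|I_n|$. Choosing $u_*\in\bigcap_nI_n$, we get $|u(y)-u_*|\le Cr_1^{\min(y,m)-x}$ for $y\ge x$.

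Now let $x\ge\hat\mu(r_1)$, so that $r=r(x)\in[r_1,1]$. Then $|u(y)-u_*|\le C(r^{y-x}+r^{m-x})$ for all $y\in\N$. By \eqref{eq:tilt}, $\E_p|u-u_*|\le CP(r)r^{-x}=Cp(x)/p_r(x)$. Consequently
\[
\|\nu_x\|_1=\frac{\E_p|u-\E_pu|}{xp(x)}\le\frac C{xp_r(x)}\le\frac C{\sqrt x},
\]
and $x\ge\lambda Q(1)r_1$.
\end{proof}

\subsection*{The upper bounds}

The next proposition allows the Stein solutions to be exponentially large on the left tail of $p$. Truncating these solutions is an idea of \cite{BU98,BU99}. Here the truncation level depends on $\J(p,q)$, and a Lyapunov function absorbs the error, so that no additive remainder is left. Lyapunov conditions are used for related inequalities in \cite{GLWY09}.

\begin{proposition}\label{pr:transfer}
Let $0<r_0<1$ and $U(x)=\max_{r_0\le r\le1}r^{x+\sigma}/P(r)$. If $\|\nu_x\|_1\le K\sqrt{U(x)}$ for all $x\ge1$, then
\[
\kappa(\lambda,Q)\le3/\sigma+8Kr_0^{-M/2}.
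\]
\end{proposition}

\begin{proof}
Write $\J=\J(p,q)$. We may assume $0<\J\le\sigma^2$, the other cases being trivial. The function $g(x)=\min(1,(x-m)_+/\sigma)$ satisfies
\[
\T g(x)=\sum_j\mu(j)\big(g(x+j)-g(x)\big)-(x-m)g(x)\le2\sigma-(x-m)_+ .
\]
So \eqref{eq:stein} gives $\E_q[(X-m)_+]\le3\sigma$.

The function $U$ is nonincreasing and at least $1$. If $r$ attains the maximum defining $U(x)$, then $U(x+j)\ge r^jU(x)$, and hence $\T U(x)\ge(\hat\mu(r)-x)U(x)$. If $r<1$, differentiation at the maximum shows that $\hat\mu(r)\ge x+\sigma$. If $r=1$, then $U(x)=1$. In both cases
\begin{equation}\label{eq:lyap}
\T U(x)\ge\sigma U(x)-\sigma-(x-m)_+ .
\end{equation}

Put $B=\sigma^2/\J$, $\theta=\min(1,B/U)$ and $W=\theta U\le B$. For any function $g$,
\[
\T(\theta g)=\theta\,\T g+Rg,\qquad Rg(x)=\sum_j\mu(j)g(x+j)\big(\theta(x+j)-\theta(x)\big).
\]
Since $\theta$ is nondecreasing, $RU\ge0$. From \eqref{eq:lyap}, and from \eqref{eq:stein} applied to $W$,
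\[
\sigma\E_q[W]+\E_q[RU]\le4\sigma+\sqrt{\J B\,\E_q[W]}\le4\sigma+\tfrac\sigma2\big(1+\E_q[W]\big).
\]
Thus $\E_q[W]\le9$ and $\E_q[RU]\le5\sigma$.

For $A\subset\N$, equation \eqref{eq:sol} gives
\[
|q(A)-p(A)|\le\E_q[1-\theta]+|\E_q[\T(\theta g_A)]|+\E_q|Rg_A| .
\]
As $1-\theta\le\sqrt{W/B}$, the first term is at most $3\sqrt\J/\sigma$. As $(\theta g_A)^2\le K^2W$, the second is at most $3K\sqrt\J$. For the third, suppose $j\le M$ and $\theta(x+j)\ne\theta(x)$. Then $U(x)>B$, so $U(x+j)\ge r_0^MB$ and $|g_A(x+j)|\le K(r_0^MB)^{-1/2}U(x+j)$. Hence $|Rg_A|\le K(r_0^MB)^{-1/2}RU$, and the third term is at most $5Kr_0^{-M/2}\sqrt\J$.
\end{proof}

\begin{lemma}\label{le:paths}
Let $\Psi:\D\to\mathbb R$ be continuous and let $b\in\mathbb R$. Suppose that each $z$ with $|z|=1$ is joined to $1$ by a path in $\D$ along which $\Psi<\Phi(z)+b$. Then there are $b'<b$, $L<\infty$ and $r_0\in(0,1)$ such that each such $z$ is joined to $1$ by a polygonal path of length at most $L$ along which $r_0\le|w|^2\le1$ and $\Psi\le\Phi(z)+b'$.
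\end{lemma}

\begin{proof}
Fix $z$. Along the given path, $\Psi\le\Phi(z)+b-3\delta$ for some $\delta>0$. By uniform continuity there is a polygonal path in $\D\setminus\{0\}$, with the same endpoints, along which $\Psi\le\Phi(z)+b-2\delta$. For $z'$ in a small arc around $z$, prefix the chord from $z'$ to $z$. Along the new path, $\Psi\le\Phi(z')+b-\delta$. Finitely many such arcs cover the circle.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:rate}]
Since $s_{\nu_x}=\delta_x$, the sequence $y\nu_x(y)$ has $\ell^2$ norm at most $m\|\nu_x\|_2+1$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:l1}
\|\nu_x\|_1\le(1+2m)\max_{|z|=1}|\hat\nu_x(z)|+2 .
\end{equation}
For $|z|=1$, identity \eqref{eq:Phi} shows that the integrand in \eqref{eq:nu} satisfies
\begin{equation}\label{eq:integrand}
\Big|\frac{P(z)w^{x-1}}{P(w)}\Big|=\frac{e^{\lambda(\Phi(w)-\Phi(z))}}{|w|}\Big(\frac{|w|^{2x}}{P(|w|^2)}\Big)^{1/2}.
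\end{equation}
Once $r_0$ has been chosen, put $U_0(x)=\max_{r_0\le r\le1}r^x/P(r)$. Then $1\le U_0\le r_0^{-\sigma}U\le e^{C\sqrt\lambda}U$.

(1) Apply Lemma \ref{le:paths} with $\Psi=\Phi$ and any $b>\Gamma(Q)$. Integrating \eqref{eq:integrand} along the resulting paths gives $|\hat\nu_x(z)|\le Ce^{\lambda b}\sqrt{U_0(x)}$. By \eqref{eq:l1}, Proposition \ref{pr:transfer} applies with $K=C\lambda e^{\lambda b+C\sqrt\lambda}$. Hence $\limsup\lambda^{-1}\log\kappa\le b$.

(2) Let $r_1$ be as in Lemma \ref{le:bulk}, and set
\[
\ell(r)=\frac1{2\lambda}\int_0^r\big(\hat\mu(t)-\hat\mu(r_1)\big)_+\frac{dt}t,\qquad0\le r\le1 .
\]
This function is continuous, nonnegative and independent of $\lambda$, and $\ell(1)>0$. By (S), Lemma \ref{le:paths} applies to $\Psi(w)=\Phi(w)-\ell(|w|^2)$ with $b=0$. It yields $b'<0$ and $r_0$, and we may take $r_0\le r_1$.

Let $x<\hat\mu(r_1)$. The logarithmic derivative of $r^x/P(r)$ is $(x-\hat\mu(r))/r$. Integrating it from $r_1$ when $r>r_1$, we obtain
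\[
r^x/P(r)\le e^{-2\lambda\ell(r)}U_0(x)\qquad(r_0\le r\le1).
\]
With \eqref{eq:integrand} this gives $|\hat\nu_x(z)|\le Ce^{\lambda b'}\sqrt{U_0(x)}$. At $r=1$ it gives $1\le e^{-\lambda\ell(1)}\sqrt{U_0(x)}$. So by \eqref{eq:l1},
\[
\|\nu_x\|_1\le C\lambda e^{-c\lambda+C\sqrt\lambda}\sqrt{U(x)}\le C\lambda^{-1/2}\sqrt{U(x)} .
\]
For $x\ge\hat\mu(r_1)$, the bound $\|\nu_x\|_1\le C\lambda^{-1/2}\sqrt{U(x)}$ follows from Lemma \ref{le:bulk}. Proposition \ref{pr:transfer} now gives $\kappa\le C\lambda^{-1/2}$.
\end{proof}

\subsection*{The lower bounds}

The integral in \eqref{eq:nu} oscillates, so we bound it from below by duality. The test function is supplied by H\"ormander's theorem \cite[Theorem 4.4.2]{H90}, in the following form. If $\varphi$ is smooth and subharmonic on $\C$ and $f\in C_c^\infty(\C)$, then there is $u\in L^2_{\rm loc}(\C)$ with $\bar\partial u=f$ and
\begin{equation}\label{eq:hormander}
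\int_\C|u|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int_\C|f|^2e^{-\varphi},
\end{equation}
the integrals being taken with respect to area.

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:rate}]
\emph{Step 1: $\kappa_0\ge c\lambda^{-1/2}$ for large $\lambda$.} Let $r_\pm=r(m\pm8M\sqrt\lambda)$ and $q=(p_{r_+}+p_{r_-})/2$. This density has full support and mean $m$. For large $\lambda$, the variances of $p$ and $p_{r_\pm}$ are at most $2M^2\lambda$. Chebyshev's inequality, applied to the event $\{|X-m|<4M\sqrt\lambda\}$, gives $\|p-q\|_{TV}\ge3/4$. Since $xp_r(x)=\sum_j\mu(j)r^jp_r(x-j)$,
\[
|s_{p_r}(x)|\le\max_{j\le M}|r^{-j}-1|\;xp_r(x).
\]
By \eqref{eq:tilt} it follows that $\J(p,p_{r_\pm})\le C\lambda$, and so $\J(p,q)\le C\lambda$ by convexity. This proves the lower bound in (2), and the one in (1) when $\Gamma(Q)=0$.

Suppose now that $\Gamma(Q)>0$. Choose $z$ with $|z|=1$, and choose $b$ and $\eps>0$ with $\Phi(z)+2\eps<b<\Phi^*(z)$. It suffices to prove that
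\begin{equation}\label{eq:goal}
\liminf_{\lambda\to\infty}\lambda^{-1}\log\kappa_0(\lambda,Q)\ge b-\Phi(z)-2\eps .
\end{equation}

\emph{Step 2: an entire function separating $z$ from $1$.} Let $O$ be the connected component of the open set $\{w\in\C:\Phi(w)<\Phi^*(z)\}$ that contains $z$. If $|w|>1$, then $(w/|w|)^j$ is the point of $\D$ nearest to $w^j$, and hence $\Phi(w/|w|)\le\Phi(w)$. A path in $O$ from $z$ to $1$ would therefore project to a path in $\D$ contradicting the definition of $\Phi^*(z)$. Thus $1\notin O$.

The set $O\cap\{\Phi\le b\}$ is compact. Choose $\chi\in C_c^\infty(O)$ equal to $1$ on a neighbourhood of it. Then $\chi(z)=1$, $\chi(1)=0$, and $\chi$ is locally constant near $\{\Phi\le b\}$. The function $\Phi$ is subharmonic, so we may apply \eqref{eq:hormander} with $\varphi=2\lambda\Phi$ and $f=\bar\partial\chi$. The right-hand side of \eqref{eq:hormander} is at most $Ce^{-2\lambda b}$, and $F=\chi-u$ is entire.

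Choose $\delta\in(0,1)$ so that, for each $w\in\D$, we have $\Phi\le\Phi(w)+\eps$ on the disc $D_w$ with centre $w$ and radius $\delta$. Then
\[
\|u\|_{L^2(D_w)}\le Ce^{\lambda(\Phi(w)+\eps-b)} .
\]
The function $\chi-\chi(w)$ obeys the same bound, since it is bounded and vanishes on $D_w$ when $\Phi(w)+\eps\le b$. The Cauchy estimates for the holomorphic function $F-\chi(w)$ on $D_w$ now give
\begin{equation}\label{eq:F}
|F(w)-\chi(w)|+|F'(w)|\le Ce^{\lambda(\Phi(w)+\eps-b)}\qquad(w\in\D).
\end{equation}
In particular $|F(z)-F(1)|\ge1/2$ for large $\lambda$.

\emph{Step 3: duality.} Expand $wP(w)F'(w)=\sum_{x\ge1}a(x)w^x$. By \eqref{eq:nu},
\[
\sum_{x\ge1}a(x)\hat\nu_x(z)=P(z)\big(F(1)-F(z)\big).
\]
Hence, for large $\lambda$,
\begin{equation}\label{eq:dual}
\tfrac12e^{-\lambda\Phi(z)}\le\sum_{x\ge1}|a(x)|\,\|\nu_x\|_1 .
\end{equation}
Put $\beta=e^{\lambda(\eps-b)}$. By \eqref{eq:Phi} and \eqref{eq:F}, $|\hat a(w)|^2\le C\beta^2P(|w|^2)$ on $\D$. For $1\le x\le m$, Cauchy's estimate on the circle $|w|^2=r=r(x)$ and Lemma \ref{le:local} give
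\[
|a(x)|^2\le C\beta^2\frac{P(r)}{r^x}=C\beta^2\frac{p(x)}{p_r(x)}\le C\beta^2\sqrt\lambda\,p(x).
\]
The terms with $x>m$ contribute at most $C\beta$ to \eqref{eq:dual}. Indeed $\|a\|_2\le C\beta$ by Parseval's identity, and $\sum_{x>m}\|\nu_x\|_1^2\le C$ by \eqref{eq:right}. Thus
\[
e^{-\lambda\Phi(z)}\le C\beta\Big(1+\lambda^{5/4}\max_{1\le x\le m}\sqrt{p(x)}\,\|\nu_x\|_1\Big).
\]
So for each large $\lambda$ there is an integer $x\in[1,m]$ with
\begin{equation}\label{eq:bad}
\sqrt{p(x)}\,\|\nu_x\|_1\ge e^{\lambda(b-\Phi(z)-2\eps)} .
\end{equation}

\emph{Step 4: the example.} With this $x$, let $q=p+t(\nu_x-\nu_{x_*})$. By \eqref{eq:dom}, $q$ is a density with full support for small $t>0$. Since $s_q=t(\delta_x-\delta_{x_*})$, its mean is $m$, and
\[
\J(p,q)=t^2\Big(\frac1{q(x)}+\frac1{q(x_*)}\Big)\le\frac{t^2}{q(x)q(x_*)} .
\]
Letting $t\to0$, we obtain
\[
\kappa_0(\lambda,Q)\ge\tfrac12\sqrt{p(x)p(x_*)}\,\big(\|\nu_x\|_1-\|\nu_{x_*}\|_1\big).
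\]
Together with \eqref{eq:right} and \eqref{eq:bad}, this proves \eqref{eq:goal}.
\end{proof}

\section{Applications to a Hermite target, and a comparison}\label{sec:appli}

The simplest targets beyond the Poisson are the Hermite laws, whose clusters have size $1$ or $2$. For these the barrier can be computed.

\begin{proposition}\label{pr:hermite}
Fix $\rho\ge0$, and let $Q(1)=1/(1+\rho)$ and $Q(2)=\rho/(1+\rho)$. Then
\begin{equation}\label{eq:hermite}
\Gamma(Q)=\frac1{2(1+\rho)}\max_{-1\le t\le1}\big\{\rho(1-t^2)^2-(1+t)(3-t)\big\}.
\end{equation}
Put $\rho_c=(11+5\sqrt5)/8$, and let $\lambda\to\infty$. If $\rho<\rho_c$, then $\kappa$ and $\kappa_0$ are of exact order $\lambda^{-1/2}$. If $\rho>\rho_c$, then $\Gamma(Q)>0$ and both constants grow exponentially.
\end{proposition}

\begin{proof}
Here $2(1+\rho)\Phi(w)=|1-w|^2(1+\rho|1+w|^2)$. On the unit circle this is a concave function of $\operatorname{Re}w$. From any point of the circle one can therefore move along it to $1$ or to $-1$ without increasing $\Phi$. It follows that $\Gamma(Q)=\Phi^*(-1)-\Phi(-1)$.

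We have $\Phi(w)\ge\Phi(\operatorname{Re}w)$, and along any path from $-1$ to $1$ the real part takes every value in $[-1,1]$. So $\Phi^*(-1)=\max_{[-1,1]}\Phi$. The expression in braces in \eqref{eq:hermite} equals $2(1+\rho)(\Phi(t)-\Phi(-1))$, which proves the formula.

For $|t|<1$ this expression has the sign of $\rho-h(t)$, where
\[
h(t)=\frac{3-t}{(1+t)(1-t)^2}.
\]
The function $h$ tends to infinity at $\pm1$, and $h'(t)=0$ exactly when $t^2-4t-1=0$. Its minimum is thus $h(2-\sqrt5)=\rho_c$. If $\rho>\rho_c$, then $\Gamma(Q)>0$. If $\rho<\rho_c$, then $\Phi(t)<\Phi(-1)$ on $(-1,1]$, so the circular arcs and the real diameter verify (S). Theorem \ref{th:rate} completes the proof.
\end{proof}

\begin{example}
Take $1/2<\rho<\rho_c$, for instance $Q$ uniform on $\{1,2\}$. Then $\hat Q'(-1)<0$, so
\[
2\sup_A|g_A(1)|=\|\nu_1\|_1\ge\hat\nu_1(-1)=\int_{-1}^1e^{\lambda(\hat Q(-1)-\hat Q(t))}\,dt
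\]
grows exponentially. Any proof of \eqref{eq:kappa} that bounds $\E_q[g_A^2]$ uniformly in $q$ and $A$, as in \cite{BJKM10,LS12}, thus gives an exponentially large constant. The best constant is nevertheless of order $\lambda^{-1/2}$.
\end{example}

\begin{example}
Taking $t=0$ in \eqref{eq:hermite} gives $\Gamma(Q)\ge(\rho-3)/(2\rho+2)$, which tends to $1/2$ as $\rho\to\infty$. So the exponent in Theorem \ref{th:worst} cannot be lowered even within the Hermite family, and even for $q$ with full support and the correct mean.
\end{example}

We end with the comparison between functionals suggested in \cite{LS12}. The other inequality of that paper involves the scaled Fisher information of \cite{KHJ05}. For a Poisson target this equals $\lambda\mathcal K_{\rm gen}$, where
\[
\mathcal K_{\rm gen}(p,q)=\E_q\Big[\Big(\frac{p(X)q(X+1)}{p(X+1)q(X)}-1\Big)^2\Big]
\]
is the functional of \cite{LS13}. Combining the argument of \cite[Theorem 3.2]{LS13} with Lemma \ref{le:local} shows that it has no exponential phase.

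\begin{proposition}\label{pr:scaled}
Let $Q$ have finite support, with $Q(1)>0$. There is $C$, depending only on $Q$, such that $\|p-q\|_{TV}\le C\sqrt{\lambda\mathcal K_{\rm gen}(p,q)}$ for $p=CP(\lambda,Q)$, all $\lambda\ge1$ and all $q$ with full support.
\end{proposition}

\begin{proof}
Let $G(x)=\sum_{y>x}(\mathbb I_A(y)-p(A))p(y)$. Then $|G(x)|$ is bounded both by $\sum_{y\le x}p(y)$ and by $\sum_{y>x}p(y)$. We claim that $|G(x)|\le C\sqrt\lambda\,p(x)$. This is clear for $x=0$. For $x\ge1$ and $r=r(x)$, write $p(y)/p(x)=r^{x-y}p_r(y)/p_r(x)$. Sum over $y\le x$ if $r\le1$, and over $y>x$ if $r>1$. By Lemma \ref{le:local}, the sum is at most $C\sqrt x\le C\sqrt\lambda$ if $r\le2$, and at most $C\sum_{k\ge1}2^{-k}$ if $r>2$. This proves the claim.

Put $f=q/p$. Then $f(x)G(x)\to0$, and summation by parts gives
\[
|q(A)-p(A)|=\Big|\sum_x\big(f(x+1)-f(x)\big)G(x)\Big|\le C\sqrt\lambda\;\E_q\Big|\frac{f(X+1)}{f(X)}-1\Big| .
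\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\section{Final comments}

For a Poisson target, the two inequalities of \cite{LS12} rest on the same Stein factor. For a fixed cluster-size law with finite support and $Q(1)>0$, the two extensions considered here behave differently. The inequality for the generalized scaled Fisher information keeps its Poisson order. The one for the Katti--Panjer information keeps it under (S), and loses an exponential factor exactly when $\Gamma(Q)>0$.

Several questions remain open. When $\Gamma(Q)=0$ but (S) fails, as at $\rho=\rho_c$, we have shown only that $c\lambda^{-1/2}\le\kappa\le e^{o(\lambda)}$. Theorem \ref{th:rate} does not cover unbounded cluster sizes or the case $Q(1)=0$. Finally, the examples behind its exponential lower bound are small perturbations of the target. For fixed $Q$ they do not rule out a bound with a moderate constant and an additive remainder, or one with a power of $\J$ smaller than $1/2$.

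\end{document}
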